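# GROUP-GUIDED VARIABLE SCREENING WITH FEWER OBSERVATIONS THAN ACTIVE VARIABLES: OPTIMAL SAMPLE SIZES FOR GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how many observations variable screening needs when a group structure is known in advance. The model is linear, with Gaussian predictors and errors, an unknown covariance of bounded condition number $\kappa$, and a signal-to-noise ratio bounded below. There are $G$ groups of size $m$, at most $k\ge2$ are active, and $G/k$ is large. The goal is to keep $O(k)$ groups while discarding at most a fixed fraction $\rho$ of the norm of the coefficients. For every $\rho$ outside an explicit countable set, the necessary and sufficient sample size has order
$$k\log(G/k)+k\,m^{1-1/(2L)}\{\log(G/k)\}^{1/(2L)},$$
where $L$ is the least degree at which the Chebyshev polynomial exceeds $1/\rho$ at $(\kappa+1)/(\kappa-1)$. When $m\gg\log(G/k)$, this is far below the number $km$ of active variables. A linear-time procedure attains the rate without any condition on marginal correlations. We also characterize the sample size for exactly recovering a bounded number of strong groups, and show that a correct block-diagonal normal prior reduces $L$ to one.

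*Key words and phrases:* Chebyshev polynomial, group structure, minimax sample size, prior knowledge, screening consistency.

## 1. Introduction

In imaging and genetic studies, the variables that affect a response can outnumber the subjects. One brain region may hold thousands of voxels, while a study enrolls a few hundred people. Screening theory has mostly concerned the opposite case, in which the active set is smaller than the sample. Examples are sure independence screening (Fan and Lv (2008)) and the high-dimensional ordinary least squares projection (Wang and Leng (2016)).

An atlas or a gene annotation offers a way forward. Kang, Hong and Li (2017) screen with a given partition. He and Kang (2022) encode selection, group and spatial knowledge in a normal prior and screen by the posterior mean. Their group-based method works well in an image simulation with 217 active predictors and 200 observations. Their theorems, however, do not say how much the knowledge saves, or how small the sample may be.

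Three lines of work bear on this question. First, for estimation with $k$ active groups of size $m$ among $G$, the relevant sample size is $k\{m+\log(G/k)\}$ (Huang and Zhang (2010); Lounici et al. (2011)). This exceeds the number of active variables. Second, with independent predictors, a $d$-dimensional signal can be detected from about $\sqrt d$ observations (Ingster, Tsybakov and Verzelen (2010)). Square-root thresholds also govern group selection in the sequence model (Butucea et al. (2023)). With correlated predictors, however, an active group can be uncorrelated with the response.

The third line is the closest. It concerns the explained variance of one set of $d$ predictors with unknown covariance. Verzelen and Gassiat (2018) show that it cannot be estimated consistently when $d$ is polynomially larger than the sample size. Kong and Valiant (2018) estimate it to any fixed accuracy from $d^{1-c}$ observations, where $c$ depends on the accuracy, and give lower bounds of this form. We borrow their device of combining polynomial approximation with unbiased estimates of covariance products. To our knowledge, these results do not identify exact exponents or cover the search for active groups.

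In this work, we find the sample size for group-guided screening under Gaussian designs with bounded spectrum. For a fixed tolerance, the bounds match up to constants, uniformly in $k$, $m$ and $G$. The exponent of $m$ moves in steps. For example, when the condition number is at most 3:

| Discarded fraction $\rho$ | $(1/2,\,1)$ | $(1/7,\,1/2)$ | $(1/26,\,1/7)$ |
|---|---|---|---|
| Exponent of $m$ | $1/2$ | $3/4$ | $5/6$ |

The lower bound applies to all procedures. It comes from an approximation in total variation: a design with finitely many hidden correlated directions can be replaced by an independent design with a conditionally normal response.

Section 2 gives the procedure and the main theorem. Section 3 treats two further kinds of prior knowledge. Section 4 states the normal approximation, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

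## 2. Group-Guided Variable Screening

### 2.1. Notation and model specification

We observe $n$ independent copies of $(x,y)$, collected in $(X,Y)$, where
$$y=x^{\mathrm T}\beta+\epsilon,\qquad x\sim \mathrm N_p(0,\Sigma),\qquad \epsilon\sim \mathrm N(0,\sigma^2),$$
and $\epsilon$ is independent of $x$. The parameters $\Sigma$, $\beta$ and $\sigma$ are unknown. The $p=Gm$ predictors are partitioned into $G$ known groups of size $m$.

Let $P_g$ be the coordinate projection onto group $g$, and let $P_{\mathcal T}=\sum_{g\in\mathcal T}P_g$. The active set is $\mathcal M_0=\{g:P_g\beta\ne0\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $T_j$ for the Chebyshev polynomial of degree $j$. Put
$$t=\log(G/k),\qquad N_L=kt\,(1+m/t)^{1-1/(2L)}.$$

We use the following conditions.

**A1.** $\kappa^{-1}I\preceq\Sigma\preceq I$, where $1<\kappa\le\infty$.

**A2.** $1\le|\mathcal M_0|\le k$.

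**A3.** $\sigma\le\sigma_0\|\beta\|$, where $\sigma_0>0$.

The upper bound in A1 fixes the scale. Within active groups, the coefficients are arbitrary. The loss from keeping only the groups in $\mathcal T$ is
$$\Delta(\mathcal T)=\min_{u=P_{\mathcal T}u}\|\Sigma^{\alpha/2}(\beta-u)\|\big/\|\beta\|.$$
We consider two cases, each with thresholds $1=\rho_0>\rho_1>\cdots\to0$.

- **Case I:** $\alpha=0$, $\kappa<\infty$, and $\rho_j=1/T_j\{(\kappa+1)/(\kappa-1)\}$.
- **Case II:** $\alpha=1$, $\kappa=\infty$, and $\rho_j=1/(2j+1)$.

In Case I, $\Delta$ is the discarded fraction of $\|\beta\|$. Thus $\Delta\le\rho$ implies that every group with $\|P_g\beta\|>\rho\|\beta\|$ is kept. Case II allows singular covariances, and $\|\beta\|^2\Delta^2$ is the explained variance lost by screening.

### 2.2. Screening statistics

Fix integers $L$, $R$ and $K$. Split the data into $2LR$ folds of size $n_0=\lfloor n/(2LR)\rfloor$, and set $\mathcal T_0=\emptyset$. Round $i=0,\ldots,R-1$ has three steps.

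1. From $L$ unused folds $(X_j,Y_j)$, compute
$$\hat w_1=X_1^{\mathrm T}Y_1/n_0,\qquad \hat w_j=X_j^{\mathrm T}X_jP_{\mathcal T_i}\hat w_{j-1}/n_0\quad(2\le j\le L).\tag{2.1}$$
Compute $\hat w'_1,\ldots,\hat w'_L$ in the same way from $L$ more folds.
2. Form $Z_{jg}=\langle P_g\hat w_j,P_g\hat w'_j\rangle$ for all $j$ and $g$.
3. For each $j$, take the $Kk$ groups with the largest $Z_{jg}$. Add them to $\mathcal T_i$ to obtain $\mathcal T_{i+1}$.

The output is $\widehat{\mathcal M}=\mathcal T_R$. Only matrix-vector products are needed, so the time complexity is $O(np)$. The vectors $\hat w_j$ may be dominated by noise. Their groupwise inner products can nevertheless be accurate, because the two copies have independent errors.

### 2.3. Optimal sample size

**Theorem 1** (Optimal Screening)**.** *Consider Case I or II. Fix $\kappa$, $\sigma_0$, $\delta\in(0,1)$, $L\ge1$ and $\rho\in(\rho_L,\rho_{L-1})$. There are positive constants $c,C,R,K$, depending only on these, such that the following hold for all $m\ge1$, $k\ge2$ and $G\ge Ck$.*

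*(i) If $n\ge CN_L$, the procedure keeps at most $LRKk\le\sqrt{kG}$ groups, and $P\{\Delta(\widehat{\mathcal M})\le\rho\}\ge1-\delta$ under every model satisfying A1–A3.*

*(ii) If $n\le cN_L$, then for every possibly randomized rule $\widehat{\mathcal M}$ that keeps at most $\sqrt{kG}$ groups, some model satisfying A1–A3 has $P\{\Delta(\widehat{\mathcal M})\le\rho\}\le\delta$.*

If $m/t\to\infty$, then $N_L=o(km)$, and screening succeeds where estimation is impossible. Indeed, let $\Sigma=I$ and $\sigma=0$, and let $\beta$ be uniform on the unit sphere of $km$ known coordinates. Its component in the null space of those columns of $X$ is symmetric given the data. Every estimator therefore has mean squared error at least $1-n/(km)$.

The proof of (i) uses $m$ only as a bound on $\operatorname{tr}(P_g\Sigma P_g)$. Part (i) thus also covers unequal groups, and for smooth images $m$ can be an effective dimension.

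## 3. Incorporating Further Prior Knowledge

This section concerns Case I.

### 3.1. Priors on group-level importance

Suppose that every active group is known to carry a fixed share of the signal.

**B1.** $\operatorname{Var}(y)=1$, and $\|P_g\beta\|\ge\rho\|\beta\|$ for all $g\in\mathcal M_0$.

We can then ask for $\mathcal M_0$ exactly. With $w=\Sigma\beta$, the *path moments* of order $r\ge2$ are the numbers
$$w^{\mathrm T}P_{g_1}\Sigma P_{g_2}\cdots\Sigma P_{g_{r-1}}w .$$
Consider all models that satisfy A1–A3 and B1 and have $2k$ groups of arbitrary finite sizes. Let $r_*$ be the least $r\ge2$ such that any two of them with the same path moments up to order $r$ have the same active set. This integer depends only on $(k,\kappa,\sigma_0,\rho)$.

**Theorem 2** (Screening Consistency)**.** *Fix $k\ge2$, $\kappa<\infty$, $\sigma_0$, $\delta\in(0,1)$, and $\rho\in(\rho_L,\rho_{L-1})$ with $\rho\le2^{-1/2}$. Then*
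$$2L\le r_*\le2\min\{j:\rho_j<\rho/2\}.\tag{3.1}$$
*Put $N_*=N_L+m^{1-1/r_*}$. There are constants $c,C>0$ such that the following hold for all $m\ge1$ and $G\ge C$.*

*(i) If $n\ge CN_*$, a rule with time complexity $O(np)$ returns $\mathcal M_0$ with probability at least $1-\delta$ under A1–A3 and B1.*

*(ii) If $n\le cN_*$, every rule errs with probability at least $1/3$ under some such model.*

In particular, $N_*\asymp N_L$ when $\rho>2\rho_L$. In all cases covered by the theorem, $N_*=o(m)$ when $\log G=o(m)$.

### 3.2. Normal priors on the coefficients

He and Kang (2022) use a block-diagonal prior covariance in their data analysis. The next result measures the value of a centered prior of this form when it is correct.

**C1.** The vectors $P_g\beta\sim\mathrm N(0,\Lambda_g)$ are independent of each other, of the design and of the errors. At most $k$ of the unknown matrices $\Lambda_g$ are nonzero, $\sum_g\operatorname{tr}\Lambda_g=1$, and $\sigma\le\sigma_0$.

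**Theorem 3** (Screening under a Normal Prior)**.** *Fix $\kappa<\infty$, $\sigma_0$ and any $\rho,\delta\in(0,1)$. Replace A2–A3 by C1, and let probabilities include the draw of $\beta$. Then both parts of Theorem 1 hold with $N_1$ in place of $N_L$, and with $L=R=1$ in the procedure.*

A correct prior therefore saves the factor $(1+m/t)^{1/2-1/(2L)}$, even when its covariances are unknown.

## 4. Normal Approximation for Hidden Correlations

A *pattern* is a positive semidefinite matrix $\Gamma$, indexed by $0,\ldots,q$, with $\Gamma_{00}=1$. We require its block $\Gamma_*$ on $1,\ldots,q$ to satisfy $0\prec\Gamma_*\preceq I$.

Take disjoint blocks of predictors with sizes $d_1,\ldots,d_q\ge d$. Let $v_a$ be independent uniform unit vectors on these blocks, and let $V=(v_1,\ldots,v_q)$. Given $V$, define a model by
$$\Sigma=I+V(\Gamma_*-I)V^{\mathrm T},\qquad \operatorname{Cov}(x,y)=\sum_{a=1}^q\Gamma_{a0}v_a,\qquad \operatorname{Var}(y)=1.$$
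Let $\mathbb P_\Gamma$ be the law of $(X,Y)$, averaged over $V$.

Write $\gamma=n/d$. Let $X_{(a)}$ be the columns in block $a$, and let $W_a=X_{(a)}X_{(a)}^{\mathrm T}$. Put $\nu_a=d_a-n-2$ and $\theta_a=\nu_a+n\Gamma_{aa}$. For a constant $K_0$, define
$$A_a=(I_n-\theta_aW_a^{-1})\,\mathbb 1\{\|W_a/d_a-I_n\|\le K_0\sqrt\gamma\}.$$
Set $A=\operatorname{diag}(0,A_1,\ldots,A_q)$ and $\bar\Gamma=\Gamma\otimes I_n$. Let $\Omega_\Gamma(X)$ be the $(0,0)$ block of $\sum_{l\ge1}\bar\Gamma(A\bar\Gamma)^{l-1}$.

Finally, let $\mathbb Q_\Gamma$ be the law under which $X$ has independent standard normal entries and $Y\mid X\sim\mathrm N_n\{0,\Omega_\Gamma(X)\}$.

**Theorem 4** (Normal Approximation)**.** *Fix $\delta\in(0,1)$ and two patterns $\Gamma,\Gamma'$ of the same size, placed on the same blocks. There are constants $K_0,\gamma_0>0$ such that, whenever $1\le n\le\gamma_0d$, the laws above are well defined and the following hold.*

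*(i) $\mathrm{TV}(\mathbb P_\Gamma,\mathbb Q_\Gamma)\le\delta$, and likewise for $\Gamma'$.*

*(ii) Let $r\ge1$ be an integer, and let $h:\{0,\ldots,q\}\to\{0,1,\ldots\}$ satisfy $h(0)=0$. Suppose that $\Gamma_{ab}=\Gamma'_{ab}=0$ when $|h(a)-h(b)|\ge2$, and that $\Gamma_{ab}=\Gamma'_{ab}$ when $h(a)+h(b)<r$. Then*
$$\mathrm{KL}(\mathbb Q_\Gamma\,\|\,\mathbb Q_{\Gamma'})\le Cn\gamma^r,$$
*where $C$ depends only on $\Gamma,\Gamma',r$ and $\delta$.*

Each hidden link between a direction and the response thus weakens the evidence about it by a power of $n/d$. The Chebyshev thresholds determine how many links can separate a large coefficient from the response.

## 5. Discussion

Under A1–A3, a known partition into large groups allows screening with far fewer observations than active variables. The saving shrinks in steps as the tolerance decreases or, in Case I, as the condition number grows.

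The theory assumes Gaussian predictors and disjoint groups. It treats $\rho$ and $\kappa$ as fixed and leaves the jump points $\rho=\rho_j$ open. The constants, especially $R$, are large, and we have not studied finite-sample performance. We also have no closed form for $r_*$ beyond (3.1).

## Supplementary Material

Below, $C$ denotes constants that depend only on the quantities fixed in the statement being proved.

### S1. Proof of Theorem 1(i)

The procedure and the loss are invariant to rescaling $y$, so assume $\|\beta\|=1$. In the first lemma, the projection in (2.1) may vary with $j$.

**Lemma 1.** *Let $\Pi_1,\Pi_2,\ldots$ be fixed coordinate projections with $\operatorname{tr}(\Pi_j\Sigma\Pi_j)\le d_0$. Define $\hat w_j$ by (2.1) with $\Pi_{j-1}$ in place of $P_{\mathcal T_i}$. Let $w_1=\Sigma\beta$, $w_j=\Sigma\Pi_{j-1}w_{j-1}$ and $D=1+d_0/n_0$. For fixed $j$, any fixed matrix $H$ with $\|H\|\le1$, and $1\le\tau\le n_0$, with probability at least $1-Ce^{-\tau}$,*
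$$\|H(\hat w_j-w_j)\|^2\le CD^{j-1}\{\operatorname{tr}(H\Sigma H^{\mathrm T})+\tau\}/n_0 .$$

*Proof.* Let $\zeta$ be centered and jointly normal with $x$, with standard deviation $s$. Let $\xi$ be the average of $x\zeta$ over a fold, minus its mean. Regressing $x$ on $\zeta$ gives
$$\xi=(U-1)\operatorname{Cov}(x,\zeta)+s\sqrt{U/n_0}\,F .$$
Here $n_0U\sim\chi^2_{n_0}$, the vector $F$ is centered normal with covariance at most $\Sigma$, and $\|\operatorname{Cov}(x,\zeta)\|\le s$. By chi-squared and Gaussian concentration, with probability at least $1-3e^{-\tau}$,
$$\|H\xi\|^2\le Cs^2\{\operatorname{tr}(H\Sigma H^{\mathrm T})+\tau\}/n_0.\tag{S.1}$$
Taking $\zeta=y$ proves the case $j=1$.

For $j>1$, condition on the earlier folds and take $\zeta=x^{\mathrm T}\Pi_{j-1}\hat w_{j-1}$. Then
$$\hat w_j-w_j=\xi+\Sigma\Pi_{j-1}(\hat w_{j-1}-w_{j-1}).$$
Since $\|w_{j-1}\|\le1$, the induction hypothesis with the matrix $\Pi_{j-1}$ gives $s^2\le\|\Pi_{j-1}\hat w_{j-1}\|^2\le CD^{j-1}$. Hence (S.1) bounds the first term. For the second, apply the hypothesis to $H\Sigma\Pi_{j-1}$, and use $\Sigma\Pi_{j-1}\Sigma\Pi_{j-1}\Sigma\preceq\Sigma$. ∎

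**Lemma 2.** *Fix $\eta,\delta\in(0,1)$ and $K_1$, and let $K=\lceil1+16/\eta^2\rceil$. Suppose that a round starts from a fixed set $\mathcal T$ of at most $K_1k$ groups and ends with $\mathcal T^+$. If $t\ge1$ and $n_0\ge CN_L$, then with probability at least $1-\delta$,*
$$\|P_{\mathcal M_0\setminus\mathcal T^+}w_j\|\le\eta\qquad(1\le j\le L).$$

*Proof.* Fix $j$. Put $\tau=t+C_0$, $d_0=K_1km$ and $v=D^{L-1}/n_0$. With $e=\hat w_j-w_j$ and $e'=\hat w'_j-w_j$,
$$Z_{jg}-\|P_gw_j\|^2=\langle P_gw_j,e+e'\rangle+\langle P_ge,e'\rangle.$$
Apply Lemma 1 with rank-one $H$ to the first term. For the second, apply it to $e$ with $H=P_g$, and then to $e'$ with rank-one $H$, conditionally on $e$. With probability at least $1-Ce^{-\tau}$, the difference is bounded in absolute value by
$$C\|P_gw_j\|\sqrt{v\tau}+Cv\sqrt{(m+\tau)\tau}\le\tfrac12\|P_gw_j\|^2+Cv\sqrt{(m+\tau)\tau}.$$
Since $n_0\ge N_L$, we have $D\le C(1+m/t)^{1/(2L)}$. The last term is therefore at most $CN_L/(kn_0)$. This is at most $b=\eta^2/(16k)$ once $n_0/N_L$ is large enough.

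Call $g$ *regular* if $|Z_{jg}-\|P_gw_j\|^2|\le\frac12\|P_gw_j\|^2+b$. The expected number of irregular groups is at most $Ce^{-C_0}k$. The expected sum of their $\|P_gw_j\|^2$ is at most $Ce^{-C_0}$. In both bounds $C$ is free of $C_0$. Choose $C_0$ so that, with probability at least $1-\delta/L$, this number is at most $k$ and this sum is at most $\eta^2/2$.

On that event, a regular group with $Z_{jg}>3b$ has $\|P_gw_j\|^2>b$. Thus at most $k+1/b\le Kk$ groups have $Z_{jg}>3b$, and all of them are kept. They include every regular group with $\|P_gw_j\|^2>8b$. Consequently,
$$\|P_{\mathcal M_0\setminus\mathcal T^+}w_j\|^2\le8bk+\eta^2/2=\eta^2.\qquad∎$$

**Lemma 3.** *Given $j$, $\ell$ and $\eta>0$, there is an $R$ with the following property. For any nested sets $\mathcal T_0\subseteq\cdots\subseteq\mathcal T_R$, put $u_l^i=(P_{\mathcal T_i}\Sigma)^l\beta$. Then there are $\ell$ consecutive values of $i$ over which each of $u^i_0,\ldots,u^i_j$ has diameter at most $\eta$.*

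*Proof.* The case $j=0$ is trivial. By induction, find $\ell\lceil9/\eta^2\rceil$ consecutive indices over which $u^i_0,\ldots,u^i_{j-1}$ have diameter at most $\eta/3$. Fix one such index $i_0$, and put $w=\Sigma u_{j-1}^{i_0}$. Throughout this range, $\|u_j^i-P_{\mathcal T_i}w\|\le\eta/3$.

The sequence $\|P_{\mathcal T_i}w\|^2$ is nondecreasing and lies in $[0,1]$. It therefore increases by at most $\eta^2/9$ over some $\ell$ consecutive indices in the range. By orthogonality, $P_{\mathcal T_i}w$ has diameter at most $\eta/3$ there, so $u_j^i$ has diameter at most $\eta$. ∎

In Cases I and II, respectively, define
$$f_j(x)=\rho_j\,T_j\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big),\qquad f_j(x)=(-1)^j\rho_j\,\frac{T_{2j+1}(\sqrt x)}{\sqrt x}.$$
Each is a polynomial of degree $j$ with $f_j(0)=1$. On $[\kappa^{-1},1]$ we have $|x^{\alpha/2}f_j(x)|\le\rho_j$. Equality holds, with alternating signs, at $j+1$ positive points.

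Write $f_L(x)=1-\sum_{j=1}^La_jx^j$, and choose $\eta\in(0,1)$ with $3L\eta\sum_j|a_j|\le\rho-\rho_L$. Take $K$ from Lemma 2, and $R$ from Lemma 3 with $j=L$ and $\ell=2$. Apply Lemma 2 conditionally in each round, with $K_1=LRK$ and error probability $\delta/R$. Its conclusion then holds in every round with probability at least $1-\delta$.

On this event, choose $i<R$ with $\|u_j^{i+1}-u_j^i\|\le\eta$ for all $j\le L$. Let $\Pi=P_{\mathcal T_{i+1}\cup\mathcal M_0}$. In round $i$ we have $w_j=\Sigma u^i_{j-1}$, so
$$\Pi\Sigma u_{j-1}^i=P_{\mathcal T_{i+1}}\Sigma u_{j-1}^i+P_{\mathcal M_0\setminus\mathcal T_{i+1}}w_j .$$
The first term is within $\eta$ of $u_j^{i+1}$, and hence within $2\eta$ of $u_j^i$. The second has norm at most $\eta$. Since $\Pi\beta=\beta$, induction gives
$$\|(\Pi\Sigma\Pi)^j\beta-u_j^i\|\le3j\eta .$$
The vector $\sum_ja_ju_j^i$ is supported on $\widehat{\mathcal M}$. On the range of $\Pi$, the spectrum of $\Pi\Sigma\Pi$ lies in $[\kappa^{-1},1]$. Therefore
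$$\Delta(\widehat{\mathcal M})\le\|\Sigma^{\alpha/2}f_L(\Pi\Sigma\Pi)\beta\|+3L\eta\sum_j|a_j|\le\rho.\qquad∎$$

### S2. Proof of Theorem 4

Let $\mathbb Q$ be the standard normal law of $X$. Let $\mathcal G$ be the event that all the indicators in the $A_a$ equal one. Under $\mathbb Q$, $E\|W_a/d_a-I\|\le C\sqrt\gamma$ for $\gamma\le1$ (Davidson and Szarek (2001)). Choose $K_0$ so that $\mathbb Q(\mathcal G^c)\le\delta/2$.

Since $\theta_a/d_a=1+O(\gamma)$, for small $\gamma_0$ we have, for every $X$,
$$\|A\|\le C\sqrt\gamma,\qquad\|\bar\Gamma\|\,\|A\|\le\tfrac12,\qquad\tfrac12I\preceq\Omega_\Gamma\preceq2I.\tag{S.2}$$

**Step 1: the law of the design.** Let $B=I-\Gamma_*$ and $\omega=\|B\|<1$. For an independent copy $V'$ of $V$, put $O=V^{\mathrm T}V'=\operatorname{diag}(o_a)$. Gaussian integration gives
$$1+\chi^2(\mathbb P_\Gamma^X,\mathbb Q)=E\det\{I-(\Sigma_V-I)(\Sigma_{V'}-I)\}^{-n/2}=E\det(I-BOBO)^{-n/2}.$$
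The eigenvalues of $BOBO$ are those of $(B^{1/2}OB^{1/2})^2$. They lie in $[0,\omega^2]$ and sum to at most $\sum_ao_a^2$. The $o_a$ are independent, and their even moments are at most those of $\mathrm N(0,1/d)$. The expectation is thus at most
$$E\exp\Big\{\frac{n\sum_ao_a^2}{2(1-\omega^2)}\Big\}\le\Big(1-\frac\gamma{1-\omega^2}\Big)^{-q/2}.$$
Hence $\mathrm{TV}(\mathbb P_\Gamma^X,\mathbb Q)\le C\sqrt\gamma$.

**Step 2: the hidden columns given the design.** Put $z_0=Y$ and $z_a=Xv_a$. Under $\mathbb P_\Gamma$, the vector $z=(z_0,\ldots,z_q)$ has law $\mathrm N(0,\bar\Gamma)$ and is independent of $V$. Given $z$, the blocks are independent, with
$$X_{(a)}=z_av_a^{\mathrm T}+F_a(I-v_av_a^{\mathrm T}),$$
where $F_a$ is a standard normal matrix and $v_a$ is viewed in $\mathbb R^{d_a}$. All other columns are independent noise.

The transition from $z_a$ to $X_{(a)}$ does not depend on $\Gamma$. If $z_a$ is standard normal, then $X_{(a)}$ is standard normal and independent of $v_a$. In that case, given $X_{(a)}$, the vector $z_a=X_{(a)}v_a$ has density proportional to $(1-s_a)_+^{\nu_a/2}$, where $s_a=z_a^{\mathrm T}W_a^{-1}z_a$. Bayes' rule now shows that the law of $z$ given $X$ under $\mathbb P_\Gamma$ is
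$$\pi_X(dz)\ \propto\ \prod_{a=1}^qe^{\|z_a\|^2/2}(1-s_a)_+^{\nu_a/2}\ \mathrm N(0,\bar\Gamma)(dz).$$

On $\mathcal G$, define $\tilde\pi_X$ by replacing $(1-s_a)_+^{\nu_a/2}$ with $e^{-\theta_as_a/2}$. This is a centered normal law with covariance
$$\bar\Gamma^{1/2}(I-\bar\Gamma^{1/2}A\bar\Gamma^{1/2})^{-1}\bar\Gamma^{1/2}=\sum_{l\ge1}\bar\Gamma(A\bar\Gamma)^{l-1}\preceq2\bar\Gamma .$$
Its $z_0$ marginal is $\mathrm N(0,\Omega_\Gamma)$.

**Step 3: comparing the conditional laws.** The Gaussian logarithmic Sobolev inequality (Gross (1975)) states that
$$\mathrm{KL}(\pi\,\|\,\tilde\pi)\le\tfrac12\|\operatorname{Cov}\tilde\pi\|\;E_\pi\|\nabla\log(d\pi/d\tilde\pi)\|^2$$
for a possibly degenerate normal law $\tilde\pi$. It applies here because the square root of the density ratio is bounded and Lipschitz once $\nu_a>4$.

Put $U_a=\nu_as_a/(1-s_a)$. The gradient of the log ratio in $z_a$ is $(n\Gamma_{aa}-U_a)W_a^{-1}z_a$. On $\mathcal G$,
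$$\|W_a^{-1}z_a\|^2\le2s_a/d_a\le CU_a/d_a^2 .$$

Under $\mathbb P_\Gamma$, $W_a=z_az_a^{\mathrm T}+W'_a$, where $W'_a$ is Wishart with $d_a-1$ degrees of freedom and independent of $z_a$. The Sherman–Morrison formula gives $U_a=\nu_az_a^{\mathrm T}(W'_a)^{-1}z_a$. Hence $U_a$ is distributed as $\Gamma_{aa}\nu_a\chi^2_n/\chi^2_{d_a-n}$, with independent numerator and denominator (Muirhead (1982, Theorem 3.2.12)). It follows that
$$E(U_a-n\Gamma_{aa})^4\le C(n^2+n^4/d_a^2)\le Cn^2,\qquad EU_a^2\le Cn^2 .$$
By the Cauchy–Schwarz inequality, with expectations under $\mathbb P_\Gamma$,
$$E\{\mathbb 1_{\mathcal G}\,\mathrm{KL}(\pi_X\|\tilde\pi_X)\}\le\frac C{d^2}\sum_aE\{(U_a-n\Gamma_{aa})^2U_a\}\le C\gamma^2 .$$
Pinsker's inequality then gives
$$\mathrm{TV}(\mathbb P_\Gamma,\mathbb Q_\Gamma)\le2\,\mathrm{TV}(\mathbb P^X_\Gamma,\mathbb Q)+\mathbb Q(\mathcal G^c)+C\gamma .$$
By Step 1, this is at most $\delta$ for small $\gamma_0$, which proves (i).

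**Step 4: comparing two patterns.** The $l$th term of $\Omega_\Gamma$ is a sum over closed walks $0=a_0,a_1,\ldots,a_l=0$:
$$\sum\Gamma_{a_0a_1}\cdots\Gamma_{a_{l-1}a_l}\;A_{a_1}\cdots A_{a_{l-1}},\qquad A_0=0 .$$
By (S.2), the terms with $l>r$ have total norm at most $C\gamma^{r/2}$.

Now let $l\le r$. A walk with nonzero weight under either pattern has $h(a_i)\le\min(i,l-i)$. Thus $h(a_{i-1})+h(a_i)\le l-1<r$, and its scalar weight is the same under both patterns.

If $l<r$, then also $2h(a_i)<r$. The diagonal entries $\Gamma_{a_ia_i}$ then agree, and so do the matrices $A_{a_i}$. If $l=r$, corresponding matrices differ by $O(\gamma)$, so their products of length $r-1$ differ by $O(\gamma^{r/2})$.

Therefore $\|\Omega_\Gamma-\Omega_{\Gamma'}\|\le C\gamma^{r/2}$. By (S.2), the divergence between the two conditional normal laws is at most $Cn\|\Omega_\Gamma-\Omega_{\Gamma'}\|^2$. This proves (ii). ∎

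### S3. Proof of Theorem 1(ii)

The first lemma is the classical extremal example for Krylov methods (Greenbaum (1979); Nemirovsky (1992)).

**Lemma 4.** *There are a tridiagonal $L\times L$ matrix $J\succ0$, with spectrum in $[\kappa^{-1},1]$, and a unit vector $b$ such that $Jb$ is a multiple of the first basis vector and*
$$\min_{u:\,u_L=0}\|J^{\alpha/2}(b-u)\|=\rho_{L-1}.$$

*Proof.* Let $f=f_{L-1}$, let $x_1<\cdots<x_L$ be its alternation points, and let $J=\operatorname{diag}(x_i)$. Choose a unit vector $b$ with
$$b_i^2\ \propto\ \Big|x_i^{\alpha+1}f(x_i)\prod_{l\ne i}(x_i-x_l)\Big|^{-1}.$$
Both $f(x_i)$ and the product alternate in sign. Hence $b_i^2x_i^{\alpha+1}f(x_i)$ is proportional to $1/\prod_{l\ne i}(x_i-x_l)$. These divided-difference weights annihilate all polynomials of degree at most $L-2$.

It follows that $f(J)b$ is $J^\alpha$-orthogonal to $\mathcal K=\operatorname{span}(Jb,\ldots,J^{L-1}b)$. Since $b-f(J)b\in\mathcal K$, the distance from $b$ to $\mathcal K$ is $\|J^{\alpha/2}f(J)b\|=\rho_{L-1}$. Finally, pass to the basis obtained by orthonormalizing $Jb,\ldots,J^Lb$. ∎

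**Lemma 5.** *Let $1\le k'\le k$, and let $\mathcal J$ be a uniform $k'$-subset of $\{k'+1,\ldots,G\}$. Given $\mathcal J$, let $v$ be uniform on the unit sphere of its coordinates; the data may depend on $v$. Suppose that the law of the data given $\mathcal J$ is within total variation $\delta_1$ of a law $Q_{\mathcal J}$. Suppose also that $\mathrm{KL}(Q_{\mathcal J}\|Q_0)\le\mathcal I$ for a common $Q_0$. If $|\widehat{\mathcal M}|\le\sqrt{kG}$, $\varepsilon\in(0,1)$ and $t\ge6/\varepsilon$, then*
$$P(|\widehat{\mathcal M}\cap\mathcal J|>\varepsilon k')\le\delta_2:=\delta_1+\frac{4(\mathcal I+1)}{\varepsilon k't},$$
*and $P(\|P_{\widehat{\mathcal M}}v\|\ge\eta)\le\delta_2+3\varepsilon/\eta^4$ for every $\eta>0$.*

*Proof.* Let $\mathcal E$ be the first event. If the data are drawn from $Q_0$ independently of $\mathcal J$, a union bound shows that $\mathcal E$ has probability at most
$$2^{k'}(2e^{-t/2})^{\varepsilon k'}\le e^{-\varepsilon k't/4}.$$
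The first claim follows from Fano's inequality in the form $P(\mathcal E)\le\{\mathrm{KL}(P\|Q)+\log2\}/\log\{1/Q(\mathcal E)\}$.

Outside $\mathcal E$, the Cauchy–Schwarz inequality gives $\|P_{\widehat{\mathcal M}}v\|^4\le\varepsilon k'\sum_{g\in\mathcal J}\|P_gv\|^4$. Each term of the sum has mean at most $3/k'^2$. Markov's inequality gives the second claim. ∎

To prove the theorem, take $k'=\lfloor k/2\rfloor$. If $n=0$, Lemma 5 applies below with $\delta_1=\mathcal I=0$, so assume $n\ge1$.

**The case $m\ge t$.** Let $z\sim\mathrm N(0,J)$, and let $y$ be $b^{\mathrm T}z$ plus independent $\mathrm N(0,\sigma_0^2)$ noise, scaled to unit variance. The covariance $\Gamma$ of $(y,z)$ is a tridiagonal pattern.

Place blocks $1,\ldots,L-1$, each of size $d=\lfloor k'm/L\rfloor$, inside the first $k'$ groups. Let block $L$ consist of all coordinates of $\mathcal J$. Since $m\ge t$ is large, $d\ge km/C$. For every $V$, the model satisfies A1–A3, and $\beta/\|\beta\|=Vb$.

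Let $\Gamma'$ be $\Gamma$ with its last row and column replaced by those of the identity. No walk from $0$ with nonzero weight then reaches index $L$, so $\mathbb Q_{\Gamma'}$ does not depend on $\mathcal J$.

If $n\le cN_L$, then $\gamma\le Cc\,(t/m)^{1/(2L)}$, which is below $\gamma_0$ for small $c$. Apply Theorem 4 with $h(a)=a$ and $r=2L-1$. The assumptions of Lemma 5 then hold with $v=v_L$, $\delta_1=\delta/3$ and
$$\mathcal I=Cn\gamma^{2L-1}=Cd\gamma^{2L}\le Cc^{2L}kt .$$

Rescale so that $\|\beta\|=1$. The minimizer $u$ in $\Delta(\widehat{\mathcal M})$ has $\|u\|\le C$, because $\Sigma\succeq x_1I$. Lemma 4 gives
$$\Delta(\widehat{\mathcal M})\ge\|J^{\alpha/2}(b-V^{\mathrm T}u)\|\ge\rho_{L-1}-|v_L^{\mathrm T}u|\ge\rho_{L-1}-C\|P_{\widehat{\mathcal M}}v_L\|.$$
Thus $\Delta\le\rho$ forces $\|P_{\widehat{\mathcal M}}v_L\|\ge\eta$ for a constant $\eta>0$.

Choose $\varepsilon$ with $3\varepsilon/\eta^4\le\delta/3$. Then take $c$ small and $G/k$ large, so that $\delta_2\le2\delta/3$. The success probability, averaged over $(\mathcal J,V)$, is at most $\delta$. It is therefore at most $\delta$ for some model.

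**The case $m<t$.** Here $N_L\le2kt$. Take $\Sigma=I$, $\beta=v$ and $\sigma=\sigma_0$, and let $Q_0$ be the law with $\beta=0$. By convexity of the divergence, Lemma 5 applies with $\delta_1=0$ and $\mathcal I=n/(2\sigma_0^2)\le Cckt$. Since $\Delta(\widehat{\mathcal M})\ge1-\|P_{\widehat{\mathcal M}}v\|$, we conclude as before. ∎

### S4. Proof of Theorem 2

**The bounds (3.1).** Suppose that $\rho_j<\rho/2$, and put $\tilde\beta=\beta-f_j(\Sigma)\beta$. This is a polynomial of degree $j-1$ in $\Sigma$ applied to $w$. Hence every $\|P_g\tilde\beta\|$ is determined by the path moments up to order $2j$.

The angle between $\tilde\beta$ and $\beta$ is at most $\arcsin\rho_j$. The angle between $\tilde\beta$ and the kernel of $P_g$ is therefore at most $\arcsin\rho_j$ if $g$ is inactive. If $g$ is active, it is at least $\arcsin\rho-\arcsin\rho_j>\arcsin\rho_j$. So these moments determine the active set, and $r_*\le2j$.

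The bound $r_*\ge2L$ is trivial for $L=1$. For $L\ge2$, decrease $\kappa$ until $\rho_{L-1}=\rho$, and use Lemma 4, so that $|b_L|=\rho$. Assign the first $L-1$ coordinates to group 1, and the last to either group 2 or group 3. The two active groups have shares $\sqrt{1-\rho^2}\ge\rho$ and $\rho$, so B1 holds.

A path moment of order $l$ is a sum over closed walks of length $l$ from index $0$. Such a walk reaches index $L$ only if $l\ge2L$. The two assignments thus share all moments of order below $2L$, and $r_*\ge2L$.

**Part (i).** Apply Theorem 1(i) to half of the data, with a tolerance in $(\rho_L,\rho)$. With probability at least $1-\delta/2$, the output contains $\mathcal M_0$. Enlarge it to a fixed number $K_2\ge2k$ of groups, and discard all other predictors.

For each possible active set $\mathcal A$, let $\Psi_{\mathcal A}$ be the set of vectors of path moments up to order $r_*$, over all admissible models on $K_2$ groups of arbitrary sizes. These sets are disjoint. Indeed, two models can be restricted to $2k$ groups containing both active sets, and the definition of $r_*$ then applies.

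The sets are also compact. Call $P_{g_l}\Sigma\cdots\Sigma P_{g_1}w$ a *word* of length $l$. The words of length at most $r_*$ and the vectors $P_g\beta$ span a space of bounded dimension, which is a direct sum of subspaces of the groups. Projecting $x$ onto it preserves $\beta$, the conditions and the moments. After padding with independent standard normal predictors, all models have one fixed dimension. Their parameters then range over a compact set, on which the moments are continuous.

The sets $\Psi_{\mathcal A}$ are therefore separated by a positive constant. To estimate a moment of order $r\le r_*$, use $r$ folds from the second half of the data. Compute $\langle P_{g_{r-1}}\hat w_{r-1},\hat w_1'\rangle$, with $\Pi_j=P_{g_j}$ in Lemma 1. Its error is
$$\langle P_{g_{r-1}}w,\ \hat w_{r-1}-w_{r-1}\rangle+\langle P_{g_{r-1}}\hat w_{r-1},\ \hat w'_1-w\rangle.$$
Apply Lemma 1 with a large constant $\tau$, noting that $\|\beta\|^2\le\kappa$. With probability at least $1-\delta/2$, all squared errors are at most $C(1+m/n)^{r_*-1}/n$. This is as small as required when $n/m^{1-1/r_*}$ is large enough.

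A nearest-point search in fixed, sufficiently fine finite nets of the sets $\Psi_{\mathcal A}$ now returns $\mathcal M_0$. The nets do not depend on $n$, $m$ or $G$.

**Part (ii).** Either $n\le2cN_L$ or $n\le2cm^{1-1/r_*}$. We may assume that the rule returns at most $k$ groups.

In the first case, repeat Section S3 with $k'=1$, using the adjusted chain above when $L\ge2$. After scaling $y$, all these models satisfy B1. Since $k$ is fixed, $\mathcal I\le Cct$. The first claim of Lemma 5, with $\varepsilon=1/2$, shows that the active group in $\mathcal J$ is missed with probability at least $1/2$.

In the second case, assume $n\ge1$, as otherwise the claim is trivial. Put $r=r_*-1$ and $j=\lfloor r/2\rfloor$. Choose two admissible models with different active sets and equal path moments up to order $r$. Pad them to equal group sizes.

Let $\mathcal V_l$ be the span of the words of length at most $l$, with $\mathcal V_0=\{0\}$. The inner product of words of lengths $l$ and $l'$ is zero or a path moment of order $l+l'$. Matching the words therefore gives an isometry between the two spaces $\mathcal V_j$ that respects the groups.

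Choose corresponding orthonormal bases of $\mathcal V_l\ominus\mathcal V_{l-1}$ for $l\le j$, with each vector inside one group. Give these vectors depth $h=l$. Complete the bases within each group, and give the added vectors depth $j+1$. Let $\Gamma,\Gamma'$ be the covariances of $(y,x)$ in these bases, with $h(0)=0$.

Since $w\in\mathcal V_1$ and $\Sigma\mathcal V_l\subseteq\mathcal V_{l+1}$, both patterns vanish when $|h(a)-h(b)|\ge2$. Also $\Gamma_{00}=\Gamma'_{00}=1$. Consider any other entry with $h(a)+h(b)<r$.

- If both depths are at most $j$, the entry is the same linear combination of moments of order at most $h(a)+h(b)+1\le r$ in both models.
- If one depth is $j+1$, the other is at most $j-1$, and the entry is zero in both models.

The assumptions of Theorem 4(ii) therefore hold. Give each of the $q$ basis vectors a block of size $d=\lfloor m/q\rfloor$ in its group. For every $V$, the planted models have the same group norms as the original ones, and they are admissible. Moreover, $\gamma\le Cc$ and $n\gamma^r\le Cc^{r_*}$.

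For small $c$, Theorem 4 and Pinsker's inequality give $\mathrm{TV}(\mathbb P_\Gamma,\mathbb P_{\Gamma'})\le1/3$. Every rule thus errs with probability at least $1/3$ under one of the two mixtures, and hence under some model. ∎

### S5. Proof of Theorem 3

A centered normal vector $F$ with $E\|F\|^2=1$ satisfies $Ee^{-u\|F\|^2}\le(1+2u)^{-1/2}$ for $u>0$. Taking $u=1/(2\varepsilon^2)$ gives
$$P(\|F\|\le\varepsilon)\le2\varepsilon .\tag{S.3}$$
In particular, $\|\beta\|\ge\delta/6$ with probability at least $1-\delta/3$. On this event, A3 holds with $6\sigma_0/\delta$ in place of $\sigma_0$.

Put $\lambda_g^2=\operatorname{tr}\Lambda_g$, and let $\varepsilon\in(0,1)$. Call an active group *bad* if $\|P_gw\|\le\varepsilon\lambda_g/\kappa$ or $\|P_g\beta\|\ge\lambda_g/\varepsilon$.

Given the other groups, $P_gw$ is a translate of $P_g\Sigma P_g\beta$, whose norm is at least $\|P_g\beta\|/\kappa$. Translating a centered normal vector cannot increase the probability of a centered ball (Anderson (1955)). By (S.3) and Markov's inequality, $g$ is bad with probability at most $3\varepsilon$. Since $E\|P_g\beta\|^4\le3\lambda_g^4$,
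$$E\sum_{g\text{ bad}}\|P_g\beta\|^2\le3\sqrt\varepsilon .$$
Choose $\varepsilon$ so that this sum is at most $\rho^2\delta^2/72$ with probability at least $1-\delta/3$.

Every other active group has $\|P_g\beta\|\le\kappa\varepsilon^{-2}\|P_gw\|$. Apply Lemma 2 conditionally on $\beta$, with $L=1$, $\eta=\rho\varepsilon^2/(2\kappa)$ and error probability $\delta/3$. With probability at least $1-\delta$, we obtain $\Delta(\widehat{\mathcal M})^2\le\rho^2/2+\rho^2/4<\rho^2$.

For the lower bound, take $k'=\lfloor k/2\rfloor$, $\Sigma=I$, $\sigma=\sigma_0$, and $\Lambda_g=P_g/(k'm)$ for $g\in\mathcal J$. Then $v=\beta/\|\beta\|$ is uniform, as Lemma 5 requires. Given $X$ and $\mathcal J$,
$$Y\sim\mathrm N\{0,\ \sigma_0^2I+W/(k'm)\},\qquad W=XP_{\mathcal J}X^{\mathrm T}.$$

If $m\ge t$, let $Y$ be $\mathrm N\{0,(1+\sigma_0^2)I\}$ and independent of $X$ under $Q_0$. We may then take
$$\mathcal I=C\,E\|W/(k'm)-I\|_F^2=Cn(n+1)/(k'm).$$
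If $m<t$, take $\mathcal I=n/(2\sigma_0^2)$, as in Section S3. In both cases, $n\le cN_1$ gives $\mathcal I\le Cckt$. Lemma 5 and the bound $\Delta(\widehat{\mathcal M})\ge1-\|P_{\widehat{\mathcal M}}v\|$ complete the proof. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170–176.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023).
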